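# A plateau in the variable selection threshold for longitudinal survey data with weakly correlated covariates

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- We find the exact selection threshold in a linear marginal model for Poisson samples with weakly correlated covariates.
- When the active covariates are exogenous, the cost of survey weighting and working independence is paid on a limited number of covariates.
- The threshold can stay constant while the number of covariates grows from $n$ to a high power of $n$.
- A rank-dependent penalty attains the threshold where thresholding any single score fails.

*AMS subject classifications:* primary 62D05; secondary 62C20, 62J07

*Keywords:* Generalized estimating equations; Minimax lower bound; Sampling weights; Time-dependent covariates; Working covariance

**ABSTRACT**

Wang, Wang and Wang (2014) left open how the weights and the working covariance should be chosen for model selection in longitudinal surveys. This paper determines how much any choice, or any other procedure, can gain in a linear marginal model with a fixed number of waves under Poisson sampling. The errors and the $d$ covariates are sub-Gaussian. The covariates are weakly correlated and share a temporal covariance that does not depend on the weights. The errors have mean zero given the weight and the active covariates, whereas the inactive covariates need only obey the marginal model. For bounded sparsity and sample size $n$, the smallest squared coefficient that permits exact selection is asymptotically
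$$\frac2n\max\left\{\frac{\log d}{I_0},\ \frac{\log\min(d,n\rho)}{I_1}\right\}.$$
Here $I_0$ is the information of unweighted generalized least squares, $I_1\le I_0$ is that of the best survey-weighted linear score justified by the marginal model, and $\rho$ bounds the largest eigenvalue of the covariate correlation matrix. The exact threshold is also found for growing sparsity. Given a consistent working covariance, it is attained in polynomial time without knowledge of $\rho$.

## 1. Introduction

Longitudinal surveys often record many time-varying covariates, of which only a few are related to the response. Marginal models for such data are commonly fitted by the generalized estimating equations (GEE) of [14], whose survey-weighted form was studied in [5]. Wang, Wang and Wang [18] added a penalty and gave an oracle theorem for a fixed number of covariates. [6] treated quadratic inference functions in the same way, and [19] allowed a diverging dimension outside the survey setting.

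The authors of [18] report good numerical results with many covariates. They close with two questions: how should the data be weighted for model selection, and how should the working covariance be chosen?

Both questions involve a conflict between validity and efficiency. Dropping the weights can reduce variance, but it can cause bias under an informative design. A nondiagonal working covariance can also reduce variance. However, [16] showed that it can cause bias when the mean is specified only given the covariates of the same wave, as it is in [18]. [13] combined the moment conditions that remain valid, and [10] studied model selection in that framework.

Efficient estimation in the true submodel requires only that the active covariates be exogenous. Selection also involves the inactive ones, and it is hard to believe that thousands of them are all exogenous. [7] showed that one endogenous inactive covariate makes penalized least squares inconsistent, and proposed a consistent method. These works do not give a minimax selection threshold. The thresholds in [2,9,15] concern models in which every covariate is exogenous.

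In this paper, we find the exact threshold when the active covariates are exogenous and the inactive ones satisfy only the marginal model. We assume a linear mean, Poisson sampling, and sub-Gaussian, weakly correlated covariates, as detailed in Section 2.4. For uncorrelated covariates and bounded sparsity there are three regimes. If $d\le n$, no procedure improves on the valid weighted score. If $n\le d\le n^{I_0/I_1}$, the threshold does not depend on $d$ to first order. If $d$ is larger, selection is as easy as it would be with all covariates exogenous. For the error covariance in Example 1 of [18] and serially uncorrelated covariates, the plateau extends from $d=n$ to about $d=n^{16}$.

Several ingredients come from earlier work. Sample splitting with partial residuals follows [15], and the last step of the lower bound is a single-exchange argument as in [8]. Our auxiliary statistic is a contrast of the type in [11]. Ranking hypotheses by a possibly biased statistic and testing them with a valid one was proposed in genetics by [12]; see also [1,3]. To our knowledge, the threshold, the populations that force it, and the optimality of a rank rule are new. Our proof does not require the ranks to be independent of the test statistics.

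Section 2 describes the model, the selection rule and the main results. Section 3 specifies the pilot estimates. Section 4 works out two examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Methodology

### 2.1. General setting

The population consists of independent copies of $(X,y,\pi)$. Here $y\in\mathbb R^m$ contains the responses at $m$ waves, and $X=(x_{tj})$ is an $m\times d$ matrix whose column $x_j$ is the trajectory of covariate $j$. Let $E_U$ denote expectation in the superpopulation. We assume
$$y=X\beta+\varepsilon,\qquad E_U(\varepsilon_t\mid x_{uj},\ u\in\mathcal T_t,\ 1\le j\le d)=0,\quad t=1,\dots,m,\tag{1}$$
where $\mathcal T_t$ is a given set of waves containing $t$. The choice $\mathcal T_t=\{t\}$ is the model stated in [18], with the identity link. The choice $\{1,\dots,t\}$ allows only feedback from responses to later covariates, and $\{1,\dots,m\}$ is strict exogeneity in the population. The goal is to recover $S=\{j:\beta_j\ne0\}$.

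Units are sampled independently with probabilities $\pi_i$. The law of $\pi$ is fixed and bounded away from zero, so the design conditions (C1) and (C2) of [18] hold. Put $w=E_U(\pi)/\pi$. We condition on the sample size $n$. The sampled triples $(X_i,y_i,w_i)$ are then independent with a common law $P$, whose expectation $E$ satisfies $E(wh)=E_U(h)$. We write $x_{ij}$ for the $j$th column of $X_i$ when $i$ indexes a unit.

Let $\Gamma=E(x_jx_j^{\mathrm T})$, assumed common to all $j$, and let $\Sigma(w)=E(\varepsilon\varepsilon^{\mathrm T}\mid w)$. We hold $m$, $\Gamma$ and $\Sigma(\cdot)$ fixed. The eigenvalues of $\Gamma$ and $\Sigma(w)$ are bounded away from zero and infinity.

### 2.2. Valid and efficient scores

A weighting scheme and a working covariance, both functions of $w$, give a score $x_j^{\mathrm T}F(w)\varepsilon$, where $F$ is a bounded $m\times m$ matrix function. Define the inner product
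$$\langle F,F'\rangle=E\{(F\varepsilon)^{\mathrm T}\Gamma F'\varepsilon\}=E\operatorname{tr}(F\Sigma F'^{\mathrm T}\Gamma),\tag{2}$$
with norm $\|\cdot\|_*$. Note that $\langle F,\Sigma^{-1}\rangle=E\operatorname{tr}(F\Gamma)$.

Let $\mathcal A$ be the space of constant matrices with $A_{ut}=0$ for $u\notin\mathcal T_t$, and let $\mathcal V=\{wA:A\in\mathcal A\}$. By (1), every score with $F\in\mathcal V$ has mean zero. Let $wA_*$ be the orthogonal projection of $\Sigma^{-1}$ on $\mathcal V$. Equivalently, $A_*$ maximizes $2\operatorname{tr}(A\Gamma)-\|wA\|_*^2$ over $\mathcal A$. Set
$$I_0=\|\Sigma^{-1}\|_*^2=E\operatorname{tr}\{\Sigma(w)^{-1}\Gamma\},\qquad I_1=\|wA_*\|_*^2,\qquad F^\circ=\Sigma^{-1}-wA_*.\tag{3}$$
Then $F^\circ\perp\mathcal V$ and $\|F^\circ\|_*^2=I_0-I_1$. Also $I_1>0$, because $\mathcal A$ contains the identity matrix $\mathrm{Id}$.

### 2.3. Rank-penalized survey-weighted scores

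Let $G_0(w)$ be a fixed working covariance with eigenvalues bounded away from zero and infinity. Define
$$F_1=wA_*/\sqrt{I_1},\qquad F_2=G_0^{-1}-\langle G_0^{-1},F_1\rangle F_1 .$$
The first $n_0=o(n)$ sampled units supply pilot estimates $\tilde\beta,\tilde F_1,\tilde F_2$, as described in Section 3. From the other $n_1=n-n_0$ units, compute
$$U_j=\frac1{\sqrt{n_1}}\sum_{i>n_0}x_{ij}^{\mathrm T}\tilde F_1(w_i)r_{ij},\qquad D_j=\frac1{\sqrt{n_1}}\sum_{i>n_0}x_{ij}^{\mathrm T}\tilde F_2(w_i)r_{ij},$$
where $r_{ij}=y_i-\sum_{k\ne j}x_{ik}\tilde\beta_k$. Write $L=\log d$ and fix $\delta\in(0,1)$. We select
$$\widehat S=\{j:U_j^2>2\log R_j+\delta L\},\qquad R_j=\#\{k:|D_k|\ge|D_j|-\delta\sqrt L\}.\tag{4}$$
This is hard thresholding of a valid survey-weighted score. The possibly biased statistics $D_j$ enter only through the penalty levels.

### 2.4. Asymptotic results

Let $d$, $s$, $\rho$ and $\mu$ depend on $n$. Throughout, we assume that as $n\to\infty$,
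$$d\to\infty,\qquad 1\le s\le d/2,\qquad\rho\ge1,\qquad s\mu\to0,\qquad n\mu/L\to\infty.\tag{5}$$
A sequence $\mu$ with the last two properties exists exactly when $sL=o(n)$. Let $M$ be any constant that is sufficiently large in terms of $m$, $\Gamma$ and $\Sigma(\cdot)$. We use the following conditions on $P$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

(A1) Model (1) holds, $|S|\le s$, and $E(\varepsilon\varepsilon^{\mathrm T}\mid w)=\Sigma(w)$.

(A2) $\|\varepsilon\|_{\psi_2}\le M$, and $\|Xv\|_{\psi_2}\le M$ for every unit vector $v$ with at most $s$ nonzero entries.

(A3) $EX=0$ and $E(x_jx_j^{\mathrm T}\mid w)=\Gamma$. For $j\ne k$, the entries of $E(x_jx_k^{\mathrm T}\mid w)$ are at most $M\mu$ in absolute value. So are the covariances between entries of $x_jx_j^{\mathrm T}$ and of $x_kx_k^{\mathrm T}$.

(A4) At each wave, the correlation matrix of the $d$ covariates has largest eigenvalue at most $\rho$.

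(A5) $E(\varepsilon\mid w,\ x_j,\ j\in S)=0$.

Condition (A5) makes the oracle GEE unbiased for every weighting and working covariance. It is the analogue of the exogeneity of the important regressors in [7]. The design may still be informative about the size of the errors and about their relation to inactive covariates. The conditional covariance of $\varepsilon$ may depend on $X$.

Let $\mathcal Q(b)$ be the class of laws satisfying (A1)–(A4) with $|\beta_j|\ge b$ for all $j\in S$. Let $\mathcal P(b)$ be the subclass that also satisfies (A5). Define
$$B(k,I)=\frac{\sqrt{2\log k}+\sqrt{2\log s}}{\sqrt{nI}},\qquad K=\min(d,n\rho),\qquad b_*=\max\{B(d,I_0),B(K,I_1)\}.\tag{6}$$

**Theorem 1.** *Assume (5) and fix $\eta\in(0,1)$. With infima taken over all selection procedures $\check S$,*

(i) *if $b=(1-\eta)b_*$, then $\inf_{\check S}\sup_{P\in\mathcal P(b)}\mathrm{pr}(\check S\ne S)\to1$;*

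(ii) *if $b=(1-\eta)B(d,I_1)$, then $\inf_{\check S}\sup_{P\in\mathcal Q(b)}\mathrm{pr}(\check S\ne S)\to1$.*

*Both statements remain true if the suprema are restricted to laws under which $(X,y)$ is Gaussian given $w$.*

**Theorem 2.** *Assume (5), fix $\eta\in(0,1)$, and use the pilot estimates of Section 3. For every sufficiently small fixed $\delta>0$, the rule (4) has the following properties:*

(i) *for any $G_0$, $\mathrm{pr}(\widehat S\subset S)\to1$ uniformly over $\mathcal Q(0)$;*

(ii) *for any $G_0$, $\mathrm{pr}(\widehat S=S)\to1$ uniformly over $\mathcal Q\{(1+\eta)B(d,I_1)\}$;*

(iii) *if $G_0=\Sigma$, then $\mathrm{pr}(\widehat S=S)\to1$ uniformly over $\mathcal P\{(1+\eta)b_*\}$.*

Thus $b_*$ is the exact threshold under (A1)–(A5). The same rule attains the exact threshold $B(d,I_1)$ of the larger class, so nothing is lost to first order if (A5) fails. On the event $\widehat S=S$, any estimator refitted on $\widehat S$ equals its oracle version.

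For bounded $s$, $\rho=1$ and $d=\lceil n^\gamma\rceil$, (6) gives
$$\frac{nb_*^2}{2\log n}\to\begin{cases}\gamma/I_1,&0<\gamma\le1,\\ 1/I_1,&1\le\gamma\le I_0/I_1,\\ \gamma/I_0,&\gamma\ge I_0/I_1.\end{cases}\tag{7}$$

The gain over $B(d,I_1)$ cannot be obtained by thresholding one well-chosen score, even if the other coefficients are known.

**Proposition 1.** *Assume (5). Fix $\eta\in(0,1)$ and a bounded $F$ with $\|F\|_*>0$. Let*
$$T_j=n^{-1/2}\sum_{i=1}^nx_{ij}^{\mathrm T}F(w_i)\Big(y_i-\sum_{k\ne j}x_{ik}\beta_k\Big).$$
*There are laws in $\mathcal P\{(1-\eta)B(d,I_1)\}$, with independent Gaussian covariate trajectories, under which $\mathrm{pr}(\max_{j\notin S}|T_j|>\min_{j\in S}|T_j|)\to1$.*

## 3. Implementation

Choose $\tau\to0$ slowly enough that $\tau\ge\max\{s\mu,(sL/n)^{1/2}\}$. Put $n_0=\lceil\tau n\rceil$ and $\lambda=\tau^{-3/4}(L/n)^{1/2}$. Let $\tilde\beta$ be the weighted Dantzig selector [4], which minimizes $\|v\|_1$ subject to
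$$\Big\|n_0^{-1}\sum_{i\le n_0}w_iX_i^{\mathrm T}(y_i-X_iv)\Big\|_\infty\le\lambda .$$
Let $\tilde\varepsilon_i=y_i-X_i\tilde\beta$ and $\tilde\Gamma=n_0^{-1}\sum_{i\le n_0}x_{i1}x_{i1}^{\mathrm T}$. We estimate (2) by
$$\langle F,F'\rangle_0=n_0^{-1}\sum_{i\le n_0}\{F(w_i)\tilde\varepsilon_i\}^{\mathrm T}\tilde\Gamma F'(w_i)\tilde\varepsilon_i .$$

The working covariance $G(\cdot)$ may be prespecified or fitted on the pilot units. We require $\sup_w\|G(w)-G_0(w)\|\to0$ in probability, uniformly over the class considered. If $\Sigma$ does not depend on $w$, the choice $G=n_0^{-1}\sum_{i\le n_0}\tilde\varepsilon_i\tilde\varepsilon_i^{\mathrm T}$ qualifies with $G_0=\Sigma$, by the proof of Lemma A.3.

Let $\tilde A$ maximize $2\operatorname{tr}(A\tilde\Gamma)-\langle wA,wA\rangle_0$ over $\mathcal A$, and set
$$\tilde F_1=w\tilde A/\langle w\tilde A,w\tilde A\rangle_0^{1/2},\qquad\tilde F_2=G^{-1}-\langle G^{-1},\tilde F_1\rangle_0\tilde F_1 .$$
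These quantities are well defined with probability tending to one. Otherwise we return the empty set. The computation requires one linear program, the $2d$ scores and a sort. It uses neither $\rho$ nor the signal size.

## 4. Examples

The following examples are exact calculations. Let $\Sigma_2=E\{w^2\Sigma(w)\}$.

### 4.1. Example 1: the working covariance

Take $\mathcal T_t=\{t\}$, so that $\mathcal A$ consists of the diagonal matrices. Then $I_1=g^{\mathrm T}(\Gamma\circ\Sigma_2)^{-1}g$, where $g$ is the diagonal of $\Gamma$ and $\circ$ is the entrywise product.

Example 1 of [18] has equal weights, five waves and exchangeable error correlation $0.95$. With $\Gamma=\mathrm{Id}$,
$$I_0/I_1=(4/0.05+1/4.8)/5\approx16.04 .$$
For $d\le n$, every procedure therefore needs coefficients about four times as large as the benchmark $B(d,I_0)$. By (7), with bounded $s$ and $\rho=1$, the signal needed at $d=n$ still suffices, to first order, at $d=n^{16}$.

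The least favorable population is simple for two waves with equal weights, unit error variances, error correlation $r$, $\Gamma=\mathrm{Id}$ and $\rho=1$. For a set $\mathcal B\supset S$, it is
$$\varepsilon_1=-rb\sum_{j\in\mathcal B\setminus S}x_{2j}+e_1,\qquad\varepsilon_2=-rb\sum_{j\in\mathcal B\setminus S}x_{1j}+e_2,$$
where $e$ is Gaussian and independent of $X$. Each inactive covariate in $\mathcal B$ is linked only to the error at the other wave. Each uses an amount $r^2b^2$ of the error variance, so nearly $b^{-2}$ of them fit. This is the source of $\log n$ in the threshold.

### 4.2. Example 2: the sampling weights

Take $\mathcal T_t=\{1,\dots,m\}$, so that every constant working covariance gives an unbiased weighted equation. Then $I_1=\operatorname{tr}(\Sigma_2^{-1}\Gamma)$. If $\Sigma$ does not depend on $w$, then $I_0/I_1=\kappa$, where $\kappa=Ew^2$ is Kish's design effect. For bounded $s$,
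$$nI_0b_*^2\sim2\max\{\log d,\ \kappa\log\min(d,n\rho)\}.$$
The design effect must be paid in full when $d\le n\rho$. It disappears when $d\ge(n\rho)^\kappa$.

## 5. Discussion

Within the model of Section 2, the two questions of [18] have a common answer. The score being tested should carry the survey weights and use only the moment conditions implied by the marginal model. The unweighted score with the full covariance should set the penalties. Under (A5), no procedure has a smaller first-order threshold. When $d\le n\rho$, the unweighted score gives no minimax gain for selection, although it reduces the oracle's variance by the factor $I_0/I_1$.

The lower bounds carry over to any larger class of laws. The matching upper bound relies on the identity link, independent selection of units, a fixed number of waves and Condition (A3). Nonlinear links, clustered designs and strongly correlated covariates are not covered. The results are asymptotic, and we have not studied the choice of $\delta$ and $\tau$ in small samples.

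## Appendix

### A.1. Technical details

Constants $C$ depend only on the fixed quantities. All $o(\cdot)$ terms are uniform in the covariate indices and in the law. By (5), $sL=o(n)$.

We use two standard facts [17, Chapter 2]. A product of two sub-Gaussian variables is sub-exponential. Bernstein's inequality says that an average of $n$ independent centered variables with bounded sub-exponential norm $\|\cdot\|_{\psi_1}$ exceeds $C\{(z/n)^{1/2}+z/n\}$ in absolute value with probability at most $2e^{-z}$.

For such a variable $\zeta$ and small $|a|$, Taylor expansion gives $\log Ee^{a\zeta}\le a^2\mathrm{Var}(\zeta)/2+C|a|^3$. Hence, for independent copies $\zeta_i$,
$$\log E\exp\Big(zn^{-1/2}\sum_{i\le n}\zeta_i\Big)\le\frac{z^2}2\mathrm{Var}(\zeta)+o(L)\qquad\text{if }|z|\le C\sqrt L.\tag{A.1}$$

**Lemma A.1.** *Let $h,V_1,\dots,V_d$ have second moments at most $C$.*

(i) *If $|EV_kV_l|\le C\mu$ for $k\ne l$, then $EhV_k=o(1)$ for all but $O(L^{1/4})$ indices $k$.*

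(ii) *If the matrix $(EV_kV_l)$ has largest eigenvalue at most $C\rho$, then $\sum_k(EhV_k)^2\le C^2\rho$.*

**Proof.** Let $\iota=\max(\mu^{1/4},L^{-1/8})$, and suppose that $|EhV_k|>\iota$ for $q$ indices. Summing these $V_k$ with suitable signs and applying the Cauchy–Schwarz inequality gives $q^2\iota^2\le C^2(q+\mu q^2)$. Since $\mu=o(\iota^2)$, we get $q\le2C^2\iota^{-2}$ for large $n$. This proves (i).

For (ii), put $c_k=EhV_k$. Then $\|c\|^2=E(h\sum_kc_kV_k)\le C\sqrt\rho\,\|c\|$. ∎

The next lemma shows that the ranks may be treated as independent of the test statistics, up to a factor $d^{o(1)}$.

**Lemma A.2.** *Let $J\subset\{1,\dots,d\}$. Let $(\zeta_j,\chi_j)_{j\in J}$ have centered coordinates with bounded $\psi_1$ norms, and $\mathrm{Var}(\zeta_j)\le1+o(1)$. Suppose there are sets $\mathcal E_j\subset J\setminus\{j\}$, of size at most $\sqrt L$, such that $\mathrm{Cov}(\zeta_j,\chi_k)=o(1)$ for $k\in J\setminus\mathcal E_j$. From $n$ independent copies and arbitrary constants $\nu_j$, form*
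$$Z_j=n^{-1/2}\sum_i\zeta_{ij},\qquad D_j=\nu_j+n^{-1/2}\sum_i\chi_{ij},\qquad R_j=\#\{k\in J:|D_k|\ge|D_j|-\delta\sqrt L\}.$$
*Then, uniformly in $0\le z\le2\sqrt L$ and $r\ge1$,*
$$\sum_{j\in J}\mathrm{pr}(|Z_j|\ge z,\ R_j\le r)\le r\exp\{-z^2/2+o(L)\}.$$

**Proof.** Fix $j$ and put $a=z/\sqrt n=o(1)$. Tilt the law of each copy by the density $\ell=e^{a\zeta_j}/Ee^{a\zeta_j}$, and mark variables having the tilted law by a prime. By a change of measure and (A.1),
$$\mathrm{pr}(Z_j\ge z,\ R_j\le r)\le\exp\{-z^2/2+o(L)\}\,\mathrm{pr}(R_j'\le r).\tag{A.2}$$

We have $\|\ell-1-a\zeta_j\|_{L^2}=O(a^2)$. The two laws of one copy therefore have total variation distance $O(a)$. Couple them so that they differ with probability $O(a)$, independently for the $n$ copies. Since $E\ell^2\le2$, the Cauchy–Schwarz inequality shows that $\chi_k'$ has bounded $\psi_1$ norm. So does $W_k=\chi_k'-\chi_k$, and
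$$EW_k^2\le C(aEW_k^4)^{1/2}=o(1),\qquad\sqrt n\,EW_k=z\,\mathrm{Cov}(\zeta_j,\chi_k)+O(L/\sqrt n).$$
The second quantity is $o(\sqrt L)$ for $k\notin\mathcal E_j$. Apply (A.1) to $\pm(W_k-EW_k)$ with multiplier $16\sqrt L/\delta$. For $k\notin\mathcal E_j$ and large $n$, this gives
$$\mathrm{pr}(|D_k'-D_k|>\delta\sqrt L/2)\le2e^{-4L+o(L)}\le d^{-3}.$$

With probability at least $1-d^{-2}$, none of these events occurs. In that case every $k\notin\mathcal E_j$ with $|D_k|\ge|D_j|$ is counted in $R_j'$. Writing $R_j^\circ=\#\{k\in J:|D_k|\ge|D_j|\}$, we obtain
$$\mathrm{pr}(R_j'\le r)\le\mathrm{pr}(R_j^\circ\le r+\sqrt L)+d^{-2}.$$
The right side refers to the original law for every $j$. In any realization, at most $r+\sqrt L$ indices satisfy $R_j^\circ\le r+\sqrt L$. The sum over $j$ is thus at most $r+\sqrt L+1\le re^{o(L)}$. Combine this with (A.2), and repeat the argument for $-\zeta_j$. ∎

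**Lemma A.3.** *Assume (A1)–(A3) and let $\Delta=\tilde\beta-\beta$. On an event determined by the pilot units, whose probability tends to one,*
$$\mu\|\Delta\|_1=o(\sqrt{L/n}),\qquad\max_j\Big\|\sum_{k\ne j}x_k\Delta_k\Big\|_{\psi_2}=o(1),\qquad\sup_w\|\tilde F_l(w)-F_l(w)\|=o(1),\quad l=1,2.$$
*The $\psi_2$ norm is taken for a new unit with $\Delta$ held fixed.*

**Proof.** We have $E(wx_j^{\mathrm T}\varepsilon)=0$, $sL/n_0\le\tau$ and $(L/n_0)^{1/2}\le\tau^{1/4}\lambda$. By Bernstein's inequality, $\beta$ satisfies the Dantzig constraint with probability tending to one.

Let $\widehat H=n_0^{-1}\sum_{i\le n_0}w_iX_i^{\mathrm T}X_i$. Its mean has diagonal entries $\operatorname{tr}\Gamma$ and off-diagonal entries $O(\mu)$. Take a $1/4$-net of the unit sphere on each support of size $s$, and apply Bernstein's inequality to the at most $(9d)^{2s}$ pairs of net points. With probability tending to one, all $s$-sparse unit vectors $v,v'$ then satisfy
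$$|v^{\mathrm T}\{\widehat H-(\operatorname{tr}\Gamma)\mathrm{Id}\}v'|\le C\{s\mu+(sL/n_0)^{1/2}\}=o(1).$$

Feasibility of $\beta$ gives $\|\widehat H\Delta\|_\infty\le2\lambda$ and $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$. Hence $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Split $\Delta$ into blocks $\Delta^{(l)}$ of $s$ entries, in decreasing order of magnitude. Then
$$\sum_l\|\Delta^{(l)}\|_2\le\|\Delta\|_2+s^{-1/2}\|\Delta\|_1\le3\|\Delta\|_2 .$$
It follows that
$$\{\operatorname{tr}\Gamma-o(1)\}\|\Delta\|_2^2\le\Delta^{\mathrm T}\widehat H\Delta\le4\lambda\sqrt s\|\Delta\|_2 .$$
Thus $\|\Delta\|_2\le C\lambda\sqrt s\le C\tau^{1/4}$ and $\mu\|\Delta\|_1\le C\mu s\lambda\le C\tau^{1/4}\sqrt{L/n}$. The same blocks and (A2) bound the $\psi_2$ norm by $3M\|\Delta\|_2$.

Finally, $n_0^{-1}\sum_{i\le n_0}\|\tilde\varepsilon_i-\varepsilon_i\|^2\le C\Delta^{\mathrm T}\widehat H\Delta=o(1)$. By Chebyshev's inequality, $\tilde\Gamma\to\Gamma$ and $\langle F,F'\rangle_0\to\langle F,F'\rangle$ in probability for fixed bounded $F,F'$. The second limit persists when $F$ and $F'$ are replaced by uniformly consistent estimates. Since $\mathcal A$ is finite-dimensional and $\|wA\|_*^2$ is positive definite on it, $\tilde A\to A_*$ in probability. The last assertion follows. ∎

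**Lemma A.4.** *Let $\Omega$ be a $d\times d$ correlation matrix with off-diagonal entries in $[0,\mu]$ and largest eigenvalue at most $\rho$. Let $X$ be centered Gaussian and independent of $w$, with $Ex_jx_k^{\mathrm T}=\Omega_{jk}\Gamma$. Let $F\perp\mathcal V$ be bounded. Let $c\in\mathbb R^d$ be such that*
$$\Lambda(w)=\Sigma-(c^{\mathrm T}\Omega c)\,\Sigma F^{\mathrm T}\Gamma F\Sigma$$
*is positive definite for all $w$, and set*
$$\varepsilon=\Sigma(w)F(w)^{\mathrm T}Xc+e,\qquad e\mid X,w\sim N\{0,\Lambda(w)\}.$$
*For large $n$ and any $s$-sparse $\beta$, the law of $(X,X\beta+\varepsilon,w)$ satisfies (A1)–(A4). It satisfies (A5) if $(\Omega c)_j=0$ for all $j\in S$.*

**Proof.** Given $w$, we have $\varepsilon\sim N\{0,\Sigma(w)\}$. For an $s$-sparse unit vector $v$, $v^{\mathrm T}\Omega v\le1+s\mu\le2$. The covariances in (A3) are $O(\Omega_{jk}^2)$ by the Gaussian fourth-moment formula. Hence (A2)–(A4) hold.

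Sampling does not change the law of $(X,y)$ given $w$. Thus $X$ is also independent of $w$ in the population, and
$$E_U(\varepsilon\mid X)=\bar FXc,\qquad\bar F=E(w\Sigma F^{\mathrm T}).$$
For $A\in\mathcal A$, $\operatorname{tr}(A\bar F\Gamma)=\langle wA,F\rangle=0$. Therefore $(\bar F\Gamma)_{tu}=0$ for $u\in\mathcal T_t$, and for these $u$,
$$\mathrm{Cov}\{(\bar FXc)_t,x_{uj}\}=(\Omega c)_j(\bar F\Gamma)_{tu}=0 .$$
By Gaussianity, $(\bar FXc)_t$ is independent of the conditioning variables in (1). This proves (1).

Given $w$, $(X,\varepsilon)$ is centered Gaussian with $\mathrm{Cov}(\varepsilon,x_j\mid w)=(\Omega c)_j\Sigma F^{\mathrm T}\Gamma$. This gives the last assertion. ∎

### A.2. Proof of Theorem 1

Let $\mathcal B=\{1,\dots,p\}$ with $2s\le p\le d$. Let $\Omega$ have off-diagonal entries $\theta$ within $\mathcal B$ and zero elsewhere. Its largest eigenvalue is $\rho_0=1-\theta+\theta p$. Draw $S$ uniformly from the $s$-subsets of $\mathcal B$, and put $\beta=b1_S$. We apply Lemma A.4 with $F=F^\circ$ in three ways. In each case $b^2\le CL/n$.

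*Family 1.* This is used for (i) when $b_*=B(d,I_0)$. Take $p=d$, $\theta=0$ and $c=0$.

*Family 2.* This is used for (i) when $b_*>B(d,I_0)$. Put $\mu'=\min(\mu,L^2/n)$, so that $n\mu'/L\to\infty$. Take
$$p=\min(d,\lfloor\rho/\mu'\rfloor),\qquad\theta=\min\Big(\mu',\frac{\rho-1}{p-1}\Big),\qquad\alpha=\frac{1-\theta+\theta s}{\rho_0},\qquad c=b(\alpha1_{\mathcal B}-1_S).$$
Then $p\ge2s$ for large $n$, and $\rho_0\le\rho$. Direct multiplication gives $\Omega c=b(1-\theta)1_{\mathcal B\setminus S}$, which vanishes on $S$. Since $\theta p\le\rho_0$,
$$c^{\mathrm T}\Omega c=b^2(1-\theta)\alpha(p-s)\le b^2(p/\rho_0+s).$$
Either $\theta=\mu'$ or $\rho_0=\rho$, and in both cases $p/\rho_0\le1/\mu'$. Thus $c^{\mathrm T}\Omega c\to0$, and the laws belong to $\mathcal P(b)$.

For large $n$ we have $s\le K$, so $B(K,I_1)>B(d,I_0)$ implies $\log K\ge I_1L/(4I_0)$. Also $p\ge K/(2L^2)$. Therefore $\log p\ge\{1-o(1)\}\log K$.

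*Family 3.* This is used for (ii). Take $p=d$, $\theta=0$, $\alpha=0$ and $c=-b1_S$. Then $c^{\mathrm T}\Omega c=sb^2\to0$, and the laws belong to $\mathcal Q(b)$.

For Family 1, set $H=\mathrm{Id}$, $\alpha=0$ and $I=I_0$. For the other two, set $H(w)=w\Sigma(w)A_*^{\mathrm T}$ and $I=I_1$, so that $\Sigma F^{\circ\mathrm T}=\mathrm{Id}-H$. In all three families,
$$y=b\alpha(\mathrm{Id}-H)X1_{\mathcal B}+bHX1_S+e,\qquad E\operatorname{tr}(\Sigma^{-1}H\Gamma H^{\mathrm T})=I.\tag{A.3}$$
Neither $\Lambda$ nor the law of $(X,w)$ depends on $S$, and $\Lambda\to\Sigma$ uniformly. Moreover, $p\to\infty$ and $b\le(1-\eta/2)B(p,I)$ for large $n$.

For $j\in\mathcal B$, write $x_j=\sqrt{1-\theta}\,g_j+\sqrt\theta\,g_0$ with independent $N(0,\Gamma)$ vectors $g_0,\dots,g_p$. Reveal these vectors to the procedure, which can only reduce the Bayes risk. Subtract from $y$ the first term in (A.3) and $bs\sqrt\theta Hg_0$, both of which are known. Multiply by $\Lambda(w)^{-1/2}$ and stack the $n$ units. The result is
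$$Y=\sum_{j\in S}z_j+\xi .$$
Given the weights, $\xi$ is standard Gaussian in $\mathbb R^{nm}$, and $z_1,\dots,z_p$ are independent $N(0,Q)$ vectors, independent of $\xi$. The matrix $Q$ is block diagonal, with blocks $b^2(1-\theta)\Lambda^{-1/2}H\Gamma H^{\mathrm T}\Lambda^{-1/2}$ evaluated at the $w_i$. Hence $\|Q\|\le Cb^2$ and $V:=\operatorname{tr}Q=nb^2\{I+o_p(1)\}$.

The Bayes rule minimizes $\|Y-\sum_{j\in S'}z_j\|^2$ over $s$-subsets $S'$ of $\mathcal B$. Starting from $S$ and replacing $j\in S$ by $k\in\mathcal B\setminus S$ changes this criterion by
$$\|z_j-z_k\|^2-2\xi^{\mathrm T}(z_k-z_j).\tag{A.4}$$
By Gaussian concentration and a union bound, with probability tending to one,
$$\max_{j,k}\|z_j-z_k\|\le\sqrt{2V}+C\sqrt{\|Q\|L}=\sqrt{2V}\{1+o_p(1)\}.$$

Given $\xi$ and the weights, the $\xi^{\mathrm T}z_j$ are independent $N(0,\xi^{\mathrm T}Q\xi)$ variables. Since $\operatorname{tr}Q^2\le\|Q\|V$, we have $\xi^{\mathrm T}Q\xi=V\{1+o_p(1)\}$. The maximum of $q$ independent standard normals is $\sqrt{2\log q}+O_p(1)$, uniformly in $q\ge1$.

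Choose $j$ to minimize $\xi^{\mathrm T}z_j$ over $S$, and $k$ to maximize $\xi^{\mathrm T}z_k$ over $\mathcal B\setminus S$. As $p-s\ge p/2$, (A.4) is at most
$$2\sqrt V\Big[\sqrt{nI}\,b\,\{1+o_p(1)\}-(\sqrt{2\log p}+\sqrt{2\log s})\{1+o_p(1)\}\Big].$$
This is negative with probability tending to one. The Bayes risk therefore tends to one, and so does the minimax risk. ∎

### A.3. Proof of Theorem 2

Condition on pilot data in the event of Lemma A.3. For a new unit, put
$$e_j=\varepsilon-\sum_{k\ne j}x_k\Delta_k,\qquad\zeta_j=x_j^{\mathrm T}\tilde F_1e_j,\qquad\chi_j=x_j^{\mathrm T}\tilde F_2e_j .$$
The partial residual is $\beta_jx_j+e_j$, and $\zeta_j,\chi_j$ have bounded $\psi_1$ norms. Let $Z_j$ and $\bar Z_j$ be the centered sums of $\zeta_j$ and $\chi_j$ over the $n_1$ units, divided by $\sqrt{n_1}$. Since $\tilde F_1\in\mathcal V$, (A3) and Lemma A.3 give
$$\sqrt n\,E\zeta_j=o(\sqrt L),\qquad\sqrt n\,E\chi_j=\sqrt n\,E(x_j^{\mathrm T}\tilde F_2\varepsilon)+o(\sqrt L).\tag{A.5}$$

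We next find the covariances. Up to $o(1)$ in $L^2$, $\zeta_j$ and $\chi_j$ equal $x_j^{\mathrm T}F_1\varepsilon$ and $x_j^{\mathrm T}F_2\varepsilon$. The first of these has mean zero. For $l,l'\in\{1,2\}$, consider
$$E\{(F_l\varepsilon)^{\mathrm T}(x_kx_k^{\mathrm T}-\Gamma)F_{l'}\varepsilon\},\qquad E(x_k^{\mathrm T}F_2\varepsilon),\qquad E\{(x_j^{\mathrm T}F_1\varepsilon)(x_k^{\mathrm T}F_2\varepsilon)\}.$$
For fixed $j$, each is a sum of at most $m^2$ terms $EhV_k$. Here $V_k$ is an entry of $x_k$ or of $x_kx_k^{\mathrm T}-\Gamma$, and $h$ does not depend on $k$. By (A2) and (A3), Lemma A.1(i) applies to each term.

Let $\sigma=\|F_2\|_*$, and recall that $\|F_1\|_*=1$ and $\langle F_1,F_2\rangle=0$. We obtain sets $\mathcal E$ and $\mathcal E_j\not\ni j$, each of size at most $\sqrt L$, such that for $j\notin\mathcal E$ and $k\notin\mathcal E_j$,
$$\mathrm{Var}(\zeta_j)=1+o(1),\qquad\mathrm{Var}(\chi_j)=\sigma^2+o(1),\qquad\mathrm{Cov}(\zeta_j,\chi_k)=o(1).\tag{A.6}$$
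For the exceptional indices, $\sum_{j\in\mathcal E}E(Z_j^2+\bar Z_j^2)\le C\sqrt L$, so
$$\max_{j\in\mathcal E}(|Z_j|+|\bar Z_j|)=o_p(\sqrt L).\tag{A.7}$$

*Proof of (i).* For $j\notin S$, (A.5) gives $U_j=Z_j+o(\sqrt L)$. By (A.7), with probability tending to one no index in $\mathcal E\setminus S$ is selected.

Let $J$ be the set of the other inactive indices. Suppose $j\in J$ is selected, and let $l=\lfloor\log R_j\rfloor\le L$. For large $n$, $|Z_j|\ge(2l+\delta L/2)^{1/2}$, and the rank of $j$ computed within $J$ is at most $e^{l+1}$. By (A.6) and Lemma A.2, the probability that such a $j$ exists is at most
$$\sum_{0\le l\le L}e^{l+1}\exp\{-l-\delta L/4+o(L)\}\to0 .$$

*Proof of (ii).* Bernstein's inequality and (A3) give, uniformly in $j$,
$$n_1^{-1}\sum_{i>n_0}x_{ij}^{\mathrm T}\tilde F_l(w_i)x_{ij}=\langle F_l,\Sigma^{-1}\rangle+o_p(1),\qquad l=1,2,\tag{A.8}$$
and $\langle F_1,\Sigma^{-1}\rangle=\sqrt{I_1}$. By (A.1) and (A.6), $\mathrm{pr}(|Z_j|\ge z)\le\exp\{-z^2/2+o(L)\}$ for $j\notin\mathcal E$ and $0\le z\le2\sqrt L$. Take $z=\sqrt{2\log s}+\epsilon\sqrt L$ with $\epsilon>0$ arbitrarily small. A union bound and (A.7) yield
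$$\max_{j\in S}|Z_j|\le\sqrt{2\log s}+o_p(\sqrt L).\tag{A.9}$$
Hence, uniformly in $j\in S$,
$$|U_j|\ge\{1-o_p(1)\}\sqrt{nI_1}\,|\beta_j|-\sqrt{2\log s}-o_p(\sqrt L).\tag{A.10}$$
If $|\beta_j|\ge(1+\eta)B(d,I_1)$ on $S$, then $\min_{j\in S}U_j^2\ge(2+2\eta)L$ with probability tending to one. Since $R_j\le d$, all active indices are selected when $\delta\le\eta$. Together with (i), this proves (ii).

*Proof of (iii).* If $I_0=I_1$, then $b_*=B(d,I_1)$ and (ii) applies. Otherwise $F_2=F^\circ$, $\sigma^2=I_0-I_1>0$ and $\langle F_2,\Sigma^{-1}\rangle=\sigma^2$.

We first bound $N(z)=\#\{k:|D_k|\ge\sigma z\}$. By (A4) and Lemma A.1(ii), applied at each wave,
$$\sum_k\{E(x_k^{\mathrm T}\tilde F_2\varepsilon)\}^2\le C\rho .$$
For large $n$, at most $\min(d,Cn\rho/\sqrt L)\le K$ indices therefore have $\sqrt n\,|E(x_k^{\mathrm T}\tilde F_2\varepsilon)|>L^{1/4}$. Set these aside, together with $S$ and $\mathcal E$. This removes at most $2K+\sqrt L$ indices.

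By (A.1), (A.5) and (A.6), each remaining index satisfies
$$\mathrm{pr}(|D_k|\ge\sigma z)\le\exp\{-z^2/2+o(L)\},\qquad0\le z\le2\sqrt L .$$
Fix $\epsilon\in(0,1)$ and a finite grid of mesh at most $\epsilon\sqrt L/8$ in $[0,2\sqrt L]$, including the endpoints. By Markov's inequality, with probability tending to one the count of remaining indices is at most $\exp(L-z^2/2+\epsilon L/2)$ at every grid point. In particular, it is zero at $2\sqrt L$. By monotonicity, with probability tending to one,
$$N(z)\le\exp\big[\max\{\log K,\ L-z^2/2\}+\epsilon L\big]\qquad\text{for all }z\ge0.\tag{A.11}$$

Now let $j\in S$. By (A5), $E(x_j^{\mathrm T}\tilde F_2\varepsilon)=0$. Thus (A.5) and (A.8) give
$$(U_j,D_j/\sigma)=\sqrt n\,\beta_j\{(\sqrt{I_1},\sigma)+o_p(1)\}+(Z_j,\bar Z_j/\sigma)+o(\sqrt L).$$
For $j\notin\mathcal E$, the covariance matrix of $(Z_j,\bar Z_j/\sigma)$ is $\mathrm{Id}+o(1)$. The argument for (A.9) therefore applies to its projection on any fixed unit vector. Using finite, arbitrarily fine nets of the unit circle, we obtain
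$$\max_{j\in S}\|(Z_j,\bar Z_j/\sigma)\|\le\sqrt{2\log s}+o_p(\sqrt L).$$

We have $\|(\sqrt{I_1},\sigma)\|=\sqrt{I_0}$, $|\beta_j|\ge(1+\eta)b_*$ and $\sqrt{nI_1}\,b_*\ge(2LI_1/I_0)^{1/2}$. Combining these facts with (A.10), with probability tending to one all $j\in S$ satisfy
$$\|(U_j,D_j/\sigma)\|\ge(1+\eta/2)\sqrt{2L},\qquad|U_j|\ge\sqrt{2\log K}+\frac\eta2(2LI_1/I_0)^{1/2}.\tag{A.12}$$

Put $c_1=\eta^2I_1/(2I_0)$, and take $\delta\le\min(\eta\sigma/4,\ c_1/4)$. Let $z_j=(|D_j|-\delta\sqrt L)_+/\sigma$, so that $R_j=N(z_j)$. The first inequality in (A.12) gives $\|(U_j,z_j)\|\ge(1+\eta/4)\sqrt{2L}$, and hence $U_j^2\ge2L-z_j^2+\eta L$. The second gives $U_j^2\ge2\log K+c_1L$. Since $c_1\le\eta$, (A.11) with $\epsilon=c_1/4$ yields
$$U_j^2\ge2\max\{\log K,\ L-z_j^2/2\}+c_1L\ge2\log R_j+c_1L/2>2\log R_j+\delta L .$$
Every active index is selected, and (i) completes the proof. ∎

### A.4. Proof of Proposition 1

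Take $\Omega=\mathrm{Id}$, $S=\{1,\dots,s\}$, $b=(1-\eta)B(d,I_1)$ and $\beta=b1_S$. Let $F^\perp$ be the component of $F$ orthogonal to $\mathcal V$.

Suppose first that $\|F^\perp\|_*>0$. Apply Lemma A.4 with $F^\perp$ and $c=c_01_{\{d\}}$, where $c_0>0$ is a small constant. The law belongs to $\mathcal P(b)$, and $E(x_d^{\mathrm T}F\varepsilon)=c_0\|F^\perp\|_*^2$. Therefore $T_d=c_0\|F^\perp\|_*^2\sqrt n+O_p(1)$, whereas $T_1=O_p(\sqrt L)$. The claim follows.

Otherwise $F\in\mathcal V$. Rescale $F$ so that $\|F\|_*=1$ and $\langle F,\Sigma^{-1}\rangle\ge0$. Then $\langle F,\Sigma^{-1}\rangle=\langle F,wA_*\rangle\le\sqrt{I_1}$, so
$$0\le a:=\sqrt n\,b\,\langle F,\Sigma^{-1}\rangle\le(1-\eta)(\sqrt{2L}+\sqrt{2\log s}).$$
Take $c=0$ in Lemma A.4. Given the errors and weights, the variables $\xi_j=n^{-1/2}\sum_ix_{ij}^{\mathrm T}F(w_i)\varepsilon_i$ are independent centered normals with a common variance $1+o_p(1)$. Hence $\max_{j\notin S}|T_j|=\sqrt{2L}\{1+o_p(1)\}$. By Bernstein's inequality, $T_j=a+\xi_j+o_p(\sqrt L)$ uniformly in $j\in S$.

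If $a\le(1-\eta)\sqrt{2L}$, take $j=1$. Otherwise take the $j\in S$ that minimizes $\xi_j$, for which $T_j=a-\sqrt{2\log s}+o_p(\sqrt L)$. In both cases
$$|T_j|\le\max(\eta,1-\eta)\sqrt{2L}+o_p(\sqrt L),$$
which proves the claim. ∎
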